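\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\plu}{plu}
\DeclareMathOperator{\tp}{top}
\renewcommand{\succeq}{\succcurlyeq}
\newcommand{\PM}{\textsc{PluralityMatching}\xspace}
\newcommand{\GR}{\textsc{GuardedRunoff}\xspace}

\title{Asymptotically Tight Metric Distortion Bounds\\ for Deterministic Burial-Proof Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In metric voting, $n$ voters rank $m$ candidates by distance, and a voting rule uses the rankings to find a candidate whose total distance to the voters is nearly minimal. The best worst-case approximation ratio, or \emph{distortion}, of a deterministic rule is $3$. We ask what is achievable by rules that are \emph{burial-proof}, meaning that whether a candidate wins never depends on the order of the candidates ranked below it. This is the conjunction of the later-no-harm and later-no-help criteria, and a standard argument for instant runoff voting.

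We prove that no deterministic burial-proof rule has constant distortion in general metric spaces, and that the optimal distortion of such rules is $(2+o(1))\ln N/\ln\ln N$, where $N=\min\{n,m\}$. The lower bound assumes no other axiom. It follows from a structural result, the \emph{elimination lemma}, which finds a sequence of eliminations inside every burial-proof rule. For $\alpha$-decisive voters, we show that the optimal distortion of deterministic burial-proof rules is $\Theta(\min\{1/(1-\alpha),\ \log N/\log\log N\})$, which is constant for each fixed $\alpha<1$. One polynomial-time rule attains all of these bounds without knowing $\alpha$. Finally, each of the two criteria on its own is compatible with distortion $3$.
\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of the metric distortion problem consists of a set $V$ of $n$ voters and a set $C$ of $m$ candidates, placed in an unknown metric space. The cost of a candidate is its total distance to the voters. A social choice rule sees only how each voter orders the candidates, from nearest to farthest, and its \emph{distortion} is the worst-case ratio between the cost of its choice and the minimum cost. Anshelevich et al.~\cite{ABEPS} showed that deterministic rules have distortion at least $3$. Gkatzelis, Halpern, and Shah~\cite{GHS} matched this bound with the rule \PM, and Kizilkaya and Kempe~\cite{KK22,KK23} later found simpler rules that do the same.

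These rules make essential use of the lower ends of the ballots, which voters may have good reason to misreport. A supporter of candidate $a$ can often help $a$ by moving its main rival to last place, a tactic known as \emph{burying}. Ruling out every form of manipulation is too expensive: by the Gibbard--Satterthwaite theorem~\cite{Gib73,Sat75}, a deterministic strategyproof rule with $m\ge3$ and finite distortion is a dictatorship, whose distortion is $2n-1$. Burying alone, however, can be ruled out by reasonable rules. Call a rule \emph{burial-proof} if the chance that a candidate wins does not depend on how any voter orders the candidates below it. This is equivalent to imposing both of Woodall's \emph{later-no-harm} and \emph{later-no-help} criteria~\cite{Woo97}. Our main question is: \emph{How small can the distortion of a deterministic burial-proof rule be?}

Plurality and instant runoff voting, two of the most widely used single-winner rules, are both burial-proof. The distortion of plurality is $2m-1$~\cite{ABEPS}. For instant runoff, also known as single transferable vote, Skowron and Elkind~\cite{SE17} proved an upper bound of $O(\log m)$ and a lower bound of $\Omega(\sqrt{\log m})$. Bounds on particular rules do not tell us whether burial-proofness itself is costly.

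In fact, the work of Gkatzelis et al.\ suggests that it might be free. Their certificate that a candidate $a$ has distortion at most $3$ is a perfect matching in a graph $G(a)$, and $G(a)$ can be constructed without reading any ballot below $a$. Their Ranking-Matching Lemma says that some candidate always has this certificate. Thus there is a nonempty set of good candidates in which membership is burial-proof, and it only remains to choose one of them. We show that this choice cannot be made in a burial-proof way, even if $3$ is relaxed to an arbitrary constant, and we determine the asymptotic cost of burial-proofness.

\subsection{Our Results \& Techniques}

Let $N=\min\{n,m\}$. Following~\cite{AP17,GHS}, we parametrize instances by their decisiveness $\alpha\in[0,1]$: each voter's distance to her first choice is at most $\alpha$ times her distance to any other candidate. The case $\alpha=1$ is unrestricted. Let $D(n,m,\alpha)$ be the smallest distortion of a deterministic burial-proof rule on $\alpha$-decisive instances. We prove that
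\[
D(n,m,1)=(2+o(1))\,\frac{\ln N}{\ln\ln N}
\qquad\text{and}\qquad
D(n,m,\alpha)=\Theta\!\left(\min\left\{\frac1{1-\alpha},\ \frac{\log N}{\log\log N}\right\}\right),
\]
where $o(1)$ refers to $N\to\infty$ and the constants in $\Theta(\cdot)$ are absolute.

The main difficulty in the lower bound is that burial-proof rules need not resemble runoffs. A runoff reads past a candidate on a ballot only after discarding that candidate, so it has to make irreversible decisions from little information. A general burial-proof rule can keep every candidate in contention after the first choices are known (Example~\ref{ex:pinwheel}). Our \emph{Elimination Lemma}, in Section~\ref{sec:lemma}, shows that a weaker kind of elimination is unavoidable. For any first choices, there is a nonempty proper set of candidates that can all be made to lose, even though every voter lists them directly after her first choice. The proof is algebraic. We construct signed combinations of profiles that cancel from the viewpoint of each individual candidate, but whose total weight is nonzero.

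In Section~\ref{sec:lower}, we apply the lemma repeatedly to obtain an election in which the voters roughly agree on an order of the candidates and the winner comes last in that order. This gives the lower bound. It does not use anonymity, neutrality, or any limit on computation. For a randomized burial-proof rule, it shows that an equally bad candidate is sometimes selected with positive probability.

In Section~\ref{sec:upper}, we give a matching rule, \GR. It is a runoff with $(1+o(1))\ln N/\ln\ln N$ phases, in which voters spend a limited budget to keep their favorites in the race. It also holds one candidate, the \emph{guard}, in reserve until a final majority vote. The guard is what yields constant distortion for fixed $\alpha<1$.

Section~\ref{sec:pm} shows that the lower bound needs both of Woodall's criteria: a refinement of \PM satisfies later-no-harm, and another satisfies later-no-help. Section~\ref{sec:related} covers other related work, and Section~\ref{sec:disc} lists open questions.

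\section{Model}\label{sec:model}

We assume $n,m\ge2$ and write $N=\min\{n,m\}$. Voters and candidates occupy points of a metric space with distance $d$, and several of them may share a point. The \emph{social cost} of candidate $c$ is $\SC(c)=\sum_{i\in V}d(i,c)$.

\paragraph{Preference Profiles.}
A \emph{profile} $\sigma=(\sigma_i)_{i\in V}$ assigns to each voter a complete strict ranking of $C$. We write $a\succeq_i c$ if $a=c$ or voter $i$ ranks $a$ above $c$. The metric is \emph{consistent} with $\sigma$ if $a\succeq_i c$ implies $d(i,a)\le d(i,c)$. The first choice of $i$ is $\tp(i)$, and $\plu(A)$ is the number of voters whose first choice lies in $A\subseteq C$.

\paragraph{Social Choice Rules and Distortion.}
A \emph{rule} $f$ maps each profile to a probability distribution over $C$, and $f_a(\sigma)$ is the probability of $a$. The rule is \emph{deterministic} if these probabilities are always $0$ or $1$. The \emph{distortion} of a deterministic rule is the supremum of $\SC(w)/\min_c\SC(c)$ over all profiles and consistent metrics, where $w$ is the winner. We read $0/0$ as $1$, and a positive number divided by $0$ as $\infty$.

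\paragraph{Decisive Voters.}
A consistent metric is \emph{$\alpha$-decisive}~\cite{AP17} if $d(i,\tp(i))\le\alpha\, d(i,c)$ for every voter $i$ and every $c\ne\tp(i)$. The distortion for $\alpha$-decisive instances takes the supremum over these metrics only.

\paragraph{Burial-Proof Rules.}
Two rankings \emph{agree down to $a$} if their initial segments ending at $a$ are identical. Two profiles agree down to $a$ if the two rankings of each voter do.

\begin{definition}\label{def:bp}
A rule $f$ is \emph{burial-proof} if $f_a(\sigma)=f_a(\sigma')$ whenever $\sigma$ and $\sigma'$ agree down to $a$.
\end{definition}

By changing one ballot at a time, it suffices to check profiles that differ in a single ballot. For deterministic rules, the definition has two equivalent forms.

The first is strategic: no voter can obtain a winner $a$ that she prefers to the sincere outcome by casting a ballot that agrees with her sincere ballot down to $a$. This clearly follows from Definition~\ref{def:bp}. Conversely, suppose that $\sigma$ and $\sigma'$ differ only in ballot $i$, agree down to $a$, and have winners $c\ne a$ and $a$, respectively. If $i$ ranks $a$ above $c$, then switching from $\sigma_i$ to $\sigma'_i$ is such a manipulation. Otherwise the two ballots also agree down to $c$, and switching from $\sigma'_i$ to $\sigma_i$ is one.

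The second form concerns \emph{truncated ballots}, which are nonempty ordered lists of some of the candidates. A rule on such ballots satisfies \emph{later-no-harm} if appending a candidate to a ballot never turns a candidate already on that ballot from the winner into a loser. It satisfies \emph{later-no-help} if this never turns such a candidate from a loser into the winner~\cite{Woo97}. A rule with both properties is burial-proof on complete ballots, because we can cut a ballot after $a$ and complete it differently. Conversely, a burial-proof rule extends to one with both properties if we complete each ballot with the unlisted candidates in a fixed order. Truncated ballots appear again only in Section~\ref{sec:pm}.

\section{Elimination Lemma}\label{sec:lemma}

In instant runoff, the first choices identify a candidate who loses even if everyone else ranks it second. General burial-proof rules do not have this feature.

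\begin{example}\label{ex:pinwheel}
Consider four candidates $a,b,c,w$, and the profiles of four voters whose first choices are $a,b,c,w$, respectively. Let $s(a),s(b),s(c)$ be the second choices of the first three voters. Elect $a$ if $s(b)=s(c)=a$, elect $b$ if $s(a)=s(c)=b$, elect $c$ if $s(a)=s(b)=c$, and elect $w$ otherwise. The conditions are mutually exclusive, and each can be checked without reading below the candidate it elects. Yet each of the four candidates wins whenever the other three voters rank it second.
\end{example}

In this example, the \emph{set} $\{a,b,c\}$ can still be made to lose while being listed right after the first choices: take $s(a)=b$, $s(b)=c$, and $s(c)=a$. We show that such a set always exists.

\begin{lemma}[Elimination Lemma]\label{lem:elim}
Let $R$ be a set of at least two candidates, let $h:V\to R$, and let $\Omega$ be the set of profiles over $R$ in which each voter $i$ ranks $h(i)$ first. Let $p$ be a possibly randomized rule that is defined and burial-proof on $\Omega$. Then there are a set $E$ with $\emptyset\ne E\subsetneq R$ and a profile $\tau\in\Omega$ such that every voter $i$ ranks $E\cup\{h(i)\}$ above all other candidates, and
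\[
\sum_{a\in E}p_a(\tau)<1 .
\]
\end{lemma}

\begin{proof}
Fix a \emph{reference order} on $R$. For nonempty $F\subseteq R$, let $V_F=h^{-1}(F)$, and let $\Omega_F$ be the set of profiles in which each voter $i\in V_F$ ranks the candidates of $F$, with $h(i)$ first. Then $\Omega_R=\Omega$. If $|F|\le2$ or $V_F=\emptyset$, the set $\Omega_F$ has exactly one element.

We work in the vector space $\mathbb R^{\Omega_F}$ of formal linear combinations of profiles. The \emph{mass} of a vector is the sum of its coefficients. Any map between sets of profiles extends to a linear map that preserves mass. We use two families of maps.
\begin{itemize}
\item For $a\in F$, the map $S_a:\Omega_F\to\Omega_F$ sorts the part of each ballot below $a$ into the reference order. Clearly $S_a^2=S_a$. Also $S_aS_b=S_bS_a$, since both maps sort each ballot below whichever of $a$ and $b$ comes first on it.
\item For nonempty $E\subseteq F$, the map $X_{E,F}:\Omega_E\to\Omega_F$ extends a profile. A voter in $V_E$ keeps her ranking and appends $F\setminus E$ in the reference order. A voter $i\in V_F\setminus V_E$ lists $h(i)$, then $E$ in the reference order, and then the rest of $F$ in the reference order. In particular, $X_{F,F}$ is the identity.
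\end{itemize}

We claim that there are vectors $\mu_F\in\mathbb R^{\Omega_F}$ of mass $1$, one for each nonempty $F\subseteq R$, such that
\begin{equation}\label{eq:cancel}
Z_a(F):=\sum_{E:\ a\in E\subseteq F}(-1)^{|F|-|E|}\,S_aX_{E,F}\,\mu_E=0
\qquad\text{whenever $|F|\ge2$ and $a\in F$.}
\end{equation}

\emph{The claim implies the lemma.}
Extend each $p_a$ linearly to $\mathbb R^{\Omega}$. Burial-proofness gives $p_a\circ S_a=p_a$. In each profile in the image of $X_{E,R}$, every voter $i$ ranks $E\cup\{h(i)\}$ above the other candidates. So if the lemma fails, then $\sum_{a\in E}p_a$ equals $1$ on all such profiles, for every nonempty $E\subsetneq R$. The same holds trivially for $E=R$. Since $\mu_E$ has mass $1$, we obtain
\[
0=\sum_{a\in R}p_a\big(Z_a(R)\big)
=\sum_{\emptyset\ne E\subseteq R}(-1)^{|R|-|E|}\sum_{a\in E}p_a(X_{E,R}\,\mu_E)
=\sum_{\emptyset\ne E\subseteq R}(-1)^{|R|-|E|}=-(-1)^{|R|},
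\]
which is a contradiction.

\emph{Proof of the claim.}
We use induction on $|F|$. For $|F|\le2$, let $\mu_F$ be the unique profile in $\Omega_F$. When $|F|=2$, the two terms of \eqref{eq:cancel} then cancel. Now let $|F|\ge3$, and for $a\in F$ define
\[
\nu_a=-\sum_{E:\ a\in E\subsetneq F}(-1)^{|F|-|E|}\,S_aX_{E,F}\,\mu_E .
\]
Equation~\eqref{eq:cancel} asks for a vector $\mu_F$ with $S_a\mu_F=\nu_a$ for all $a\in F$. Note that $S_a\nu_a=\nu_a$. Moreover, $\nu_a$ has mass $1$, because $\sum_{E:\,a\in E\subseteq F}(-1)^{|F|-|E|}=0$. Hence any solution $\mu_F$ has mass $1$.

We first show that the vectors $\nu_a$ are compatible, in the sense that
\begin{equation}\label{eq:compat}
S_b\nu_a=S_a\nu_b\qquad\text{for all }a,b\in F .
\end{equation}
Let $a\ne b$. A set $E$ that contains both $a$ and $b$ contributes equally to the two sides. By symmetry, it remains to show that the sets $E$ with $a\in E\subseteq F'$, where $F'=F\setminus\{b\}$, contribute a total of zero to $S_b\nu_a$.

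Define $K:\Omega_{F'}\to\Omega_F$ as follows. A voter in $V_{F'}$ keeps her ballot down to $a$, and then lists the rest of $F$ in the reference order. A voter with $h(i)=b$ lists $b$, and then the rest of $F$ in the reference order. For every $E$ with $a\in E\subseteq F'$, we have
\[
S_bS_aX_{E,F}=K\,S_aX_{E,F'} .
\]
Indeed, for a voter in $V_{F'}$, the ballots produced by $X_{E,F}$ and $X_{E,F'}$ have the same initial segment ending at $a$, and this segment does not contain $b$. Both sides keep the segment and sort everything else. For a voter with $h(i)=b$, both sides produce the same fixed ballot. Since $K$ does not depend on $E$, the total contribution of these sets is $K Z_a(F')$, which is zero by induction. This proves \eqref{eq:compat}.

To construct $\mu_F$, number the elements of $F$ as $1,\dots,k$, let $I$ be the identity map, and set
\[
\mu_F=\sum_{j=1}^{k}\Big(\prod_{\ell<j}(I-S_\ell)\Big)\nu_j .
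\]
Apply $S_t$ to this sum. The terms with $j>t$ vanish, because the maps commute and $S_t(I-S_t)=0$. In the other terms we replace $S_t\nu_j$ by $S_j\nu_t$, using \eqref{eq:compat}. The resulting sum telescopes:
\[
S_t\mu_F=\sum_{j=1}^{t}\Big(\prod_{\ell<j}(I-S_\ell)\Big)S_j\nu_t
=\nu_t-\Big(\prod_{\ell\le t}(I-S_\ell)\Big)\nu_t=\nu_t ,
\]
where the last step uses $(I-S_t)\nu_t=0$. This completes the induction.
\end{proof}

\section{A Lower Bound for Burial-Proof Social Choice Rules}\label{sec:lower}

Throughout this section, let $L=\ln N$.

\begin{theorem}\label{thm:lower}
Let $n,m\ge2$ and $\alpha\in[2/3,1]$, and let $f$ be a possibly randomized burial-proof rule. There are a profile $\sigma$, a consistent $\alpha$-decisive metric, and a candidate $w$ with $f_w(\sigma)>0$, such that
\[
\frac{\SC(w)}{\min_{c}\SC(c)}\ \ge\ \frac{2L}{\ln(2L+2)+2+3(1-\alpha)L}-1 .
\]
In particular, the right-hand side is a lower bound on the distortion of every deterministic burial-proof rule for $\alpha$-decisive instances.
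\end{theorem}

\begin{proof}
Fix a set $R_0$ of $N$ candidates, and call the others \emph{dummies}. We only use profiles in which all voters rank the dummies last, in a fixed order. Suppose that $f$ gives a dummy positive probability on such a profile. Then we place $V\cup R_0$ at one point and the dummies at another, and the ratio is infinite. We may therefore regard $f$ as a burial-proof rule on $R_0$.

\medskip
\emph{Step 1: Constructing the profile.}
We fill in the ballots from the top, in stages $t=0,1,\dots$. At stage $t$ we have a nonempty set $R_t\subseteq R_0$ of size $k_t$, a \emph{head} $h_t(i)\in R_t$ for each voter $i$, and a committed prefix of each ballot. We maintain three invariants.
\begin{enumerate}
\item[(a)] The prefix of voter $i$ lists exactly the candidates in $(R_0\setminus R_t)\cup\{h_t(i)\}$.
\item[(b)] No candidate is the head of more than $\lceil n/k_t\rceil$ voters.
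\item[(c)] There is a number $q_t>0$ such that $f$ gives $R_t$ total probability $q_t$ on every completion of the prefixes.
\end{enumerate}
At stage $0$, we spread the first choices evenly over $R_0$ and let them be the heads.

Suppose that $k_t\ge2$. By (a), deleting $R_0\setminus R_t$ from the ballots is a bijection from the completions to the profiles over $R_t$ with first choices $h_t$. If two such profiles agree down to $a\in R_t$, then so do the corresponding completions. Hence $p_a=f_a/q_t$, for $a\in R_t$, is a burial-proof rule on these profiles. Let $E$ and $\tau$ be given by Lemma~\ref{lem:elim}, and set $R_{t+1}=R_t\setminus E$.

Append $E\setminus\{h_t(i)\}$ to the prefix of each voter $i$, in the order of $\tau_i$. Every prefix now contains all of $R_0\setminus R_{t+1}$. By burial-proofness, the total probability of this set is the same on all completions. It is less than $1$ on the completion corresponding to $\tau$, so (c) holds for $R_{t+1}$.

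A voter whose head is in $R_{t+1}$ keeps that head. Each remaining voter receives a new head from $R_{t+1}$, which we append to her prefix. We can choose the new heads so that (b) holds, because $\lceil n/k_t\rceil\le\lceil n/k_{t+1}\rceil$ and $k_{t+1}\lceil n/k_{t+1}\rceil\ge n$. Now (a) holds as well.

The sets shrink strictly, so we reach a stage $s\ge1$ with $R_s=\{w\}$. At this point the prefixes determine a full profile $\sigma$, and $f_w(\sigma)>0$.

\medskip
\emph{Step 2: The voters roughly agree.}
Let $y_t=\ln(N/k_t)$, so that $0=y_0<\dots<y_s=L$. For $c\in R_0$, let $x(c)=y_t$, where $t$ is the last stage with $c\in R_t$. For a dummy, let $x(c)=L$. Define
\[
\delta_i=\max_{0\le t\le s}\big(x(h_t(i))-y_t\big)\in[0,L].
\]
We claim that voter $i$ ranks the candidates by increasing $x$, up to an error of $\delta_i$:
\begin{equation}\label{eq:inv}
c\succeq_i c'\quad\Longrightarrow\quad x(c')\ge x(c)-\delta_i .
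\end{equation}
This is clear if $c$ is a dummy. Otherwise, $c$ entered the ballot either as a member of $R_t\setminus R_{t+1}$ or as the head $h_t(i)$, for some $t$. In both cases $x(c)\le y_t+\delta_i$, and every candidate listed after $c$ is a dummy or lies in $R_t$. Such a candidate has $x(c')\ge y_t$, which proves \eqref{eq:inv}.

Next we bound the average error. For each integer $j\in[0,L]$, let $t_j$ be the last stage with $y_{t_j}<j+1$, and let
\[
g_{ij}=x(h_{t_j}(i))-y_{t_j}\ge0 .
\]
A head is only replaced by a candidate that outlasts it, so $x(h_t(i))$ is nondecreasing in $t$. For any stage $t$ and $j=\lfloor y_t\rfloor$, we have $t_j\ge t$ and $y_{t_j}<y_t+1$. Therefore $\delta_i\le1+\max_j g_{ij}$.

For any $z\ge0$, at most $Ne^{-z}$ candidates of $R_0$ satisfy $x(c)\ge z$. So for $u\ge0$, at most $k_{t_j}e^{-u}$ of them satisfy $x(c)\ge y_{t_j}+u$. By (b) and $k_{t_j}\le n$, each is the head of at most $2n/k_{t_j}$ voters at stage $t_j$. Hence $g_{ij}\ge u$ for at most $2ne^{-u}$ voters. A union bound over the at most $L+1$ values of $j$ gives
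\begin{equation}\label{eq:avg}
\frac1n\sum_{i\in V}\delta_i\ \le\ 1+\int_0^\infty\min\{1,\ (2L+2)e^{-u}\}\,du\ =\ \ln(2L+2)+2 .
\end{equation}

\medskip
\emph{Step 3: Constructing the metric.}
We use a biased metric in the sense of Charikar and Ramakrishnan~\cite{CR22}, with an extra term for decisiveness. Let $\beta=(1-\alpha)L/2$ and
\[
d(i,c)=\frac{\delta_i}{2}+\min\{x(c'):c\succeq_i c'\}+
\begin{cases}\beta&\text{if }c=\tp(i),\\ 3\beta&\text{otherwise.}\end{cases}
\]
These distances are nondecreasing along each ballot. By \eqref{eq:inv},
\begin{equation}\label{eq:dist}
\max\Big\{\frac{\delta_i}2,\ x(c)-\frac{\delta_i}2\Big\}+\beta\ \le\ d(i,c)\ \le\ \frac{\delta_i}2+x(c)+3\beta .
\end{equation}
Thus, for all voters $i,j$ and candidates $c,c'$,
\[
d(i,c')+d(j,c')+d(j,c)\ \ge\ \frac{\delta_i}2+\frac{\delta_j}2+x(c)-\frac{\delta_j}2+3\beta\ \ge\ d(i,c).
\]
It follows that shortest paths in the complete bipartite graph on $V$ and $C$ preserve these distances. Identifying points at distance zero gives a metric consistent with $\sigma$.

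Every $b\in R_0\setminus R_1$ has $x(b)=0$, so $d(i,\tp(i))=\delta_i/2+\beta$. For $c\ne\tp(i)$ we have $d(i,c)\ge\delta_i/2+3\beta$. Since $\alpha\ge2/3$ and $\delta_i\le L$,
\[
\alpha\,d(i,c)-d(i,\tp(i))\ \ge\ (3\alpha-1)\beta-(1-\alpha)\delta_i/2\ \ge\ 0 .
\]
So the metric is $\alpha$-decisive.

Finally, fix $b\in R_0\setminus R_1$. By \eqref{eq:dist}, every voter satisfies $d(i,w)+d(i,b)\ge x(w)=L$, and hence $\SC(w)+\SC(b)\ge nL$. By \eqref{eq:avg} and \eqref{eq:dist},
\[
\SC(b)\le\frac n2\big(\ln(2L+2)+2+3(1-\alpha)L\big).
\]
These two inequalities give the stated ratio.
\end{proof}

The proof only rearranges the first $N$ positions of the ballots. Thus, if burial-proofness is required only for candidates in the first $k\ge2$ positions of the ballot being changed, the theorem still holds with $N=\min\{n,m,k\}$.

\section{An Asymptotically Optimal Burial-Proof Rule}\label{sec:upper}

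Our rule maintains a set of \emph{live} candidates, initially $C$. A voter's \emph{favorite} is her highest-ranked live candidate. We will see that preserving the favorite of voter $i$ limits how far the live set can move from an optimal candidate $b$: its distance grows by at most $2d(i,b)$. Budgets spread these losses over different voters in different phases.

\subsection{The \GR Rule}

We first describe the test used to select the guard. Let $A_i$ be the shortest prefix of ballot $i$ with $\plu(A_i)\ge3n/4$. Prefixes defined through plurality scores are also used by Frank and Peters~\cite{FP26}, in the context of approval voting. Given the live set, voter $i$ \emph{backs} $c$ if $c$ is her favorite and $c\in A_i$. She is \emph{exhausted} if $A_i$ contains no live candidate.

\begin{definition}
A live candidate $c$ is \emph{certified} if at least one of the following holds:
\begin{enumerate}
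\item[(i)] at least $n/6$ voters back $c$;
\item[(ii)] some voter $j$ backs $c$, and $\tp(j)\in A_i$ for at least $n/6$ exhausted voters $i$.
\end{enumerate}
\end{definition}

\begin{definition}[Rule \GR]
Fix an order of the candidates, which is also used to break all ties. Let $T$ be the least positive integer with $T!\ge N$. Initially, each voter has a budget of $1$ and there is no guard. In each phase $t=1,\dots,T-1$, do the following.
\begin{enumerate}
\item The \emph{score} of a live candidate is the total remaining budget of the voters whose favorite it is. Among the live candidates other than the guard, \emph{protect} the $(T-t)!$ with the highest scores, or all of them if there are fewer. Also protect the guard, if there is one. Protection lasts for this phase.
\item Charge a total of $n/T$ to the voters whose favorites are protected, in proportion to their remaining budgets.
\item Examine the unprotected live candidates one at a time, in the fixed order. If there is no guard yet and the examined candidate is certified for the current live set, it becomes the guard and stays live. Otherwise, eliminate it.
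\end{enumerate}
After the last phase, exactly one candidate other than the guard is live. If there is no guard, this candidate wins. Otherwise, a majority vote decides between the two.
\end{definition}

\begin{lemma}\label{lem:valid}
\GR is well defined, anonymous, burial-proof, and computable in polynomial time.
\end{lemma}

\begin{proof}
At the start of phase $t$, the total remaining budget is $n(T-t+1)/T$. At most $(T-t+1)!$ candidates other than the guard have a positive score. For $t=1$ this holds because there are at most $N$ distinct first choices, and for $t>1$ it is ensured by the previous phase. The protected candidates therefore hold at least a $1/(T-t+1)$ fraction of the total score. So the charge of $n/T$ can be paid.

Anonymity is clear. Written over a common denominator, the budgets have a bit length that starts at $O(\log n)$ and grows by at most a constant factor per phase. There are $O(\log N)$ phases, so the running time is polynomial.

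Suppose that $w$ wins on $\sigma$, and let $\sigma'$ agree with $\sigma$ down to $w$. The two profiles have the same first choices. While $w$ is live, each voter's favorite is weakly above $w$, so it is the same in both profiles. Whether the favorite lies in $A_i$ depends only on the plurality scores of the candidates above it. If it does not, then $i$ is exhausted and all of $A_i$ lies above her favorite. Hence the scores, the certification tests, and the final vote coincide, step by step, in the two executions. So $w$ wins on $\sigma'$. Exchanging the roles of $\sigma$ and $\sigma'$ gives Definition~\ref{def:bp}.
\end{proof}

\subsection{Bounding the Distortion}

We first show that a certified candidate always reaches the end.

\begin{lemma}\label{lem:exists}
After the last phase, some live candidate is certified or was certified at an earlier moment.
\end{lemma}

\begin{proof}
If there is a guard, we are done. Otherwise, let $c_1,\dots,c_{m-1}$ be the order of elimination, and let $c_m$ be the survivor. If the lemma fails, then for every $t$, candidate $c_t$ is not certified when the live set is $\{c_t,\dots,c_m\}$.

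Let $\ell(i)$ be the largest $t$ with $c_t\in A_i$. When the live set is $\{c_t,\dots,c_m\}$, the voters with $\ell(i)=t$ back $c_t$, and the voters with $\ell(i)<t$ are exhausted. Let $Q$ be the number of ordered pairs $(i,j)\in V^2$ with $\ell(i)=\ell(j)$. Since (i) always fails, $Q<n^2/6$.

Now count the ordered pairs $(i,j)$ with $\tp(j)\in A_i$. There are $\sum_i\plu(A_i)\ge3n^2/4$ of them. Since (ii) always fails, fewer than $n^2/6$ have $\ell(i)<\ell(j)$. At most $Q$ have $\ell(i)=\ell(j)$, and at most $(n^2-Q)/2$ have $\ell(i)>\ell(j)$. The total is less than $n^2/6+n^2/2+Q/2<3n^2/4$, a contradiction.
\end{proof}

Fix a consistent metric and an optimal candidate $b$. Write $r_i=d(i,b)$ and $\bar r=\SC(b)/n$. We repeatedly use the fact that any set of at least $\theta n$ voters contains a voter with $r_i\le\bar r/\theta$.

\begin{lemma}\label{lem:near}
If the metric is $\alpha$-decisive with $\alpha<1$, and $g$ is certified at some moment, then
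\[
d(b,g)\le\Big(20+28\cdot\frac{1+\alpha}{1-\alpha}\Big)\bar r .
\]
\end{lemma}

\begin{proof}
Suppose that $c\in A_i$. By the minimality of $A_i$, more than $n/4$ voters $k$ satisfy $c\succeq_i\tp(k)$. One of them has $r_k\le4\bar r$, and so $d(b,\tp(k))\le2r_k\le8\bar r$. Hence
\begin{equation}\label{eq:approve}
c\in A_i\quad\Longrightarrow\quad d(i,c)\le r_i+8\bar r .
\end{equation}
If $c\in A_i$ for at least $n/6$ voters, then one of them has $r_i\le6\bar r$, and \eqref{eq:approve} gives $d(b,c)\le2r_i+8\bar r\le20\bar r$. This handles case (i).

In case (ii), the same argument gives $d(b,\tp(j))\le20\bar r$, so we may assume that $g\ne\tp(j)$. Decisiveness then yields
\[
r_j\le d(j,\tp(j))+20\bar r\le\alpha\,d(j,g)+20\bar r .
\]
Since $g\in A_j$, inequality \eqref{eq:approve} gives $d(j,g)\le\alpha\,d(j,g)+28\bar r$, that is, $d(j,g)\le28\bar r/(1-\alpha)$. The lemma follows from $d(b,g)\le r_j+d(j,g)\le20\bar r+(1+\alpha)\,d(j,g)$.
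\end{proof}

\begin{theorem}\label{thm:upper}
Let $n,m\ge2$, and let $T$ be the least positive integer with $T!\ge N$. The distortion of \GR is at most $2T+5$. For every $\alpha\in[0,1)$, its distortion for $\alpha$-decisive instances is also at most $56/(1-\alpha)$.
\end{theorem}

\begin{proof}
For a set $R$ of candidates, let $d(b,R)=\min_{c\in R}d(b,c)$, and let $c'$ attain this minimum. If $c$ is the highest-ranked candidate of voter $i$ in $R$, then
\begin{equation}\label{eq:step}
d(b,c)\le r_i+d(i,c)\le r_i+d(i,c')\le2r_i+d(b,R).
\end{equation}

Let $z_t$ be the distance from $b$ to the live set after phase $t$, with $z_0=0$. Let $\pi_{it}$ be the amount paid by voter $i$ in phase $t$. If $\pi_{it}>0$, then her favorite at the start of the phase survives it, so $z_t-z_{t-1}\le2r_i$ by \eqref{eq:step}. We average this inequality with the weights $\pi_{it}T/n$, which sum to $1$, and add over the phases. Since each voter pays at most $1$ in total,
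\[
z_{T-1}\le\frac{2T}{n}\sum_{i\in V}r_i\sum_{t=1}^{T-1}\pi_{it}\le2T\bar r .
\]

The winner $w$ is the favorite of at least $n/2$ voters in the final live set, and one of them has $r_i\le2\bar r$. By \eqref{eq:step}, $d(b,w)\le z_{T-1}+4\bar r$. Therefore
\[
\SC(w)\le\SC(b)+n\,d(b,w)\le5\,\SC(b)+n\,z_{T-1}.
\]
Substituting $z_{T-1}\le2T\bar r$ gives the first bound. For $\alpha<1$, we bound $z_{T-1}$ using Lemmas~\ref{lem:exists} and~\ref{lem:near} instead, and obtain distortion at most
\[
25+28\cdot\frac{1+\alpha}{1-\alpha}=\frac{53+3\alpha}{1-\alpha}\le\frac{56}{1-\alpha}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:main}
The optimal distortion of deterministic burial-proof rules satisfies $D(n,m,1)=(2+o(1))\ln N/\ln\ln N$ as $N\to\infty$. Uniformly over $N\ge16$ and $\alpha\in[0,1]$,
\[
D(n,m,\alpha)=\Theta\!\left(\min\left\{\frac1{1-\alpha},\ \frac{\ln N}{\ln\ln N}\right\}\right).
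\]
\end{corollary}

\begin{proof}
Since $(T-1)!<N\le T!$, Stirling's formula gives $T=(1+o(1))\ln N/\ln\ln N$. The first statement and the upper bound in the second now follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}.

Let $M$ be the minimum in the second statement. For $\alpha\ge2/3$, Theorem~\ref{thm:lower} gives $D(n,m,\alpha)+1=\Omega(M)$. For $\alpha<2/3$, we have $M\le3$. Distortion is always at least $1$, so $D(n,m,\alpha)=\Omega(M)$ in both cases.
\end{proof}

\section{Connecting Burial-Proofness to \PM}\label{sec:pm}

The \emph{integral domination graph} $G(a)$ is the bipartite graph with a copy of $V$ on each side and an edge $(i,j)$ whenever $a\succeq_i\tp(j)$. Gkatzelis et al.~\cite[Corollary 1 and Theorem 1]{GHS} prove two facts about it. First, in every profile, $G(a)$ has a perfect matching for some candidate $a$. Second, every such candidate satisfies $\SC(a)\le(2+\alpha)\min_c\SC(c)$ in every consistent $\alpha$-decisive metric.

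Profiles that agree down to $a$ have the same graph $G(a)$. Nevertheless, Theorem~\ref{thm:lower} shows that for large $N$, no burial-proof rule selects only candidates whose graphs have perfect matchings, even if it may randomize. Either one of Woodall's criteria, on the other hand, can be met in this way.

\begin{proposition}\label{prop:each}
There is a deterministic rule on truncated ballots that satisfies later-no-harm and has distortion at most $2+\alpha$ on $\alpha$-decisive instances with complete ballots, for every $\alpha\in[0,1]$. The same is true for later-no-help.
\end{proposition}

\begin{proof}
We extend $G(a)$ to truncated ballots in two ways, $G^+(a)$ and $G^-(a)$. If voter $i$ lists $a$, then both graphs contain $(i,j)$ exactly when $i$ does not list $\tp(j)$ before $a$. If she does not list $a$, then $G^+(a)$ contains $(i,j)$ exactly when she does not list $\tp(j)$, and $G^-(a)$ contains no edge $(i,j)$. The rules $f^+$ and $f^-$ select a candidate whose respective graph has the largest maximum matching, with ties broken in a fixed order. On complete ballots both graphs equal $G(a)$, so the two facts above give the distortion bound.

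Now append a candidate to a ballot. No first choice changes, and neither do the graphs of the candidates already on that ballot. For any other candidate $c$, the graph $G^+(c)$ can only lose edges, and $G^-(c)$ can only gain edges. So a candidate already on the ballot cannot stop winning under $f^+$, and cannot start winning under $f^-$.
\end{proof}

\section{Other Related Work}\label{sec:related}

Woodall~\cite{Woo97} proved several incompatibilities between his two criteria and other axioms, including Condorcet consistency. Such results do not yield Theorem~\ref{thm:lower}, since a rule can have distortion $3$ without being Condorcet consistent~\cite{GHS}. Burial-proofness is a weakening of the localization condition in Gibbard's characterization of strategyproof randomized rules~\cite{Gib77}. Its analogue in random assignment is the \emph{upper invariance} axiom of Mennle and Seuken~\cite{MS21}.

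Inequality~\eqref{eq:step} is a standard tool, and the idea of tracking how far the surviving candidates move from the optimum comes from the analyses of instant runoff by Skowron and Elkind~\cite{SE17} and by Anagnostides, Fotakis, and Patsilinakos~\cite{AFP22}. The cancellation argument in Lemma~\ref{lem:elim} is similar in spirit to the parity argument of Alon et al.~\cite{AFPT11} for impartial selection. Our formula for $\mu_F$ is the usual inclusion--exclusion identity for commuting projections.

Feldman, Fiat, and Golomb~\cite{FFG16} study metric distortion under full strategyproofness, and Chen et al.~\cite{CGFN26} study the equilibria of mechanisms with single-candidate ballots. Without incentive constraints, randomized rules can achieve expected distortion bounded away from $3$; see Charikar et al.~\cite{CRWW24} and Cai et al.~\cite{Cai26}.

\section{Discussion}\label{sec:disc}

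We determined the optimal distortion of deterministic burial-proof rules up to lower-order terms in general metric spaces, and up to a constant factor for every level of decisiveness. One consequence is that the $O(\log m)$ guarantee of instant runoff is within an $O(\log\log m)$ factor of the best guarantee, in terms of $m$, that any deterministic burial-proof rule can offer.

Several questions remain. For fixed $\alpha<1$, we have not optimized the constant in Theorem~\ref{thm:upper}, and we do not know the optimal value even for $\alpha=0$. Our lower bound uses general metrics, and it would be useful to know how the optimum depends on the dimension in Euclidean spaces. For randomized rules, Theorem~\ref{thm:lower} concerns the worst outcome in the support. It cannot extend to expected cost, because random dictatorship is burial-proof and has expected distortion at most $3$~\cite{AP17}. How unlikely a burial-proof rule can make its bad outcomes is open.

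Finally, the Elimination Lemma does not involve distances. It may therefore help to settle which other axioms and welfare guarantees are compatible with later-no-harm and later-no-help.

\end{document}
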